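# Unperturbed Variables and the Exponential Cost of Online Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In online causal discovery, a learner knows the observational distribution of a system and its Markov equivalence class, and must predict a stream of experiments that it does not control. Bhattacharyya, George John, Sen and Yadati solve this problem with polynomially many samples, in time exponential in the largest undirected clique. We show that this exponential cost belongs to the prediction problem itself. On $n$ binary variables, predicting one repeated single-variable intervention to constant Kullback-Leibler (KL) error can require $2^{n-o(n)}$ statistical queries of tolerance $2^{-o(n)}$, although $O(n)$ samples suffice. If learning parity with noise is hard, no polynomial-time learner with efficiently evaluable predictions succeeds either. We then identify the exponent for i.i.d. streams of bounded-size interventions, given a correct equivalence class and conditional probabilities bounded below at the targets. If the stream sets all but $r$ variables of each undirected clique, one at a time, to each of their values with inverse-polynomial frequency, then $2^r\,\mathrm{poly}(n)$ queries and time suffice. The exponent $r$ is asymptotically optimal for statistical queries.

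## 1 Introduction

Under the usual assumptions, observations determine a causal graph only up to Markov equivalence [Verma and Pearl, 1990, Andersson et al., 1997]. Equivalent graphs can disagree about the outcome of an experiment, so prediction requires interventional data. An equivalence class on $n$ variables has at most $n!$ members, which keeps the amount of data modest. The difficulty lies in searching the class.

Bhattacharyya et al. [2026] recently formulated this task as an online prediction problem. Their learner runs Randomized Weighted Majority over the class and reaches KL error $\varepsilon$ after $\widetilde O(n^3d/\varepsilon^2)$ rounds, where $d$ is the indegree. To sample a graph, it combines the decomposition of Wienöbst et al. [2023] with the subset recursion of Held and Karp [1962]. This costs $2^{\mathrm{tw}}\,\mathrm{poly}(n)$ time, where $\mathrm{tw}\le d$ is the treewidth of the undirected part of the class.

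**The Question.** Can the factor $2^{\mathrm{tw}}$ be removed, or its base reduced? For arbitrary weights the counting step is hard, since it contains counting with background knowledge [Wienöbst et al., 2023]. However, the weights here are very special. They all come from one known distribution, and one member of the class explains the data exactly. A predictor also need not count, sample, or even output graphs. A lower bound must therefore address prediction directly.

### 1.1 Main Contributions

1. **The Base 2 Is Optimal for Statistical Queries:** On the complete graph, where $\mathrm{tw}=d=n-1$, a learner that reads the stream through averages of accuracy $2^{-o(n)}$ needs $2^{n-o(n)}$ of them in the worst case. This holds for binary variables, one single-variable intervention, and predictors of any form (Theorem 2.1).
2. **Hardness on an Explicit Distribution:** If learning parity with noise (LPN) is hard, no polynomial-time learner outputs an accurate, efficiently evaluable predictor. The observational distribution has polynomial-time marginals, and all its single-variable conditionals lie in $[1/4,3/4]$ (Theorem 2.2).
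3. **A Matching Algorithm:** Call a variable *covered* if the stream regularly sets it, alone, to each of its values. For i.i.d. bounded-size interventions with overlap and a correct class, the exponent drops to the largest number $r$ of uncovered variables in an undirected clique (Theorem 2.3).

Thus experiments on other variables can make a prediction exponentially cheaper to compute, even when they are statistically unnecessary.

### 1.2 Contrast with Earlier Approaches

Finding an optimal Bayesian network is NP-hard, even with oracle access to the distribution [Chickering et al., 2004]. Constraint-based methods can need a number of independence tests exponential in the largest undirected clique [Franquesa Monés et al., 2026]. These results concern finding the equivalence class, which our learner is given. LPN is a classical source of hardness for learning an *unknown* distribution [Kearns et al., 1994]. Here the distribution is public, so the secret must be stored in the causal order alone. Emadi [2026] counts the bits needed to specify interventional behavior given the observational law. In our instances $n$ bits are enough, and the obstacle is computational.

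Single-variable interventions yield a causal order efficiently when every variable is targeted and causal effects on individual marginals exceed a threshold [Bello and Honorio, 2018, Chevalley et al., 2025]. Our algorithm shares their starting point, that an intervention leaves non-descendants unchanged. It needs no such threshold, and it allows uncovered variables.

## 2 Technical Overview

### 2.1 The Prediction Problem

Let $C$ be a completed partially directed acyclic graph (CPDAG) on $[n]$, and let $\mathsf{EXT}(C)$ be the class of DAGs it represents. The learner knows $C$ and a strictly positive distribution $P^*$ on $[k]^n$ that is Markov to this class. The true graph $G^*\in\mathsf{EXT}(C)$ is unknown. For an intervention $\iota=\mathrm{do}(X_I=a)$, a DAG $D\in\mathsf{EXT}(C)$ predicts

$$P_{D,\iota}(x)=\mathbb I[x_I=a]\prod_{j\notin I}P^*(x_j\mid x_{\mathsf{Pa}_D(j)})=\frac{\mathbb I[x_I=a]\,P^*(x)}{\prod_{j\in I}P^*(x_j\mid x_{\mathsf{Pa}_D(j)})}.\tag{1}$$

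The stream consists of independent pairs $(\iota,x)$ with $\iota\sim\mu$ and $x\sim P_{G^*,\iota}$. A *predictor* is any family of distributions $\widehat Q=(\widehat Q_\iota)$, and its *risk* is

$$L(\widehat Q)\triangleq\mathbb E_{\iota\sim\mu}\,d_{\mathrm{KL}}(P_{G^*,\iota}\,\|\,\widehat Q_\iota).$$

We write $L(D)$ for the risk of (1). If an online learner has expected average KL loss at most $\varepsilon/2$, its prediction in a random round has risk at most $\varepsilon$ with probability at least $1/2$. Lower bounds for the risk therefore apply to online learners too.

A variable $j$ has *overlap* $\tau$ if $P^*(x_j\mid x_{[n]\setminus j})\ge\tau$ for all $x$. By averaging, the same bound then holds for every smaller conditioning set.

A *statistical query* of tolerance $\xi$ [Kearns, 1998] is a function $\phi(\iota,x)\in[-1,1]$. It is answered by an arbitrary number within $\xi$ of $\mathbb E\,\phi$. The local log-weights of Bhattacharyya et al. [2026] are, up to scaling, empirical versions of such averages.

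### 2.2 A Lower Bound for Statistical Queries

Throughout, $\varepsilon_0\triangleq10^{-3}$.

**Theorem 2.1.** *Let $\xi=\xi(n)=2^{-o(n)}$, and let $C$ be the complete undirected graph. For all large $n$ there are a strictly positive distribution $P^*$ on $\{0,1\}^n$, faithful to $C$, and a variable $Y$ with overlap $1/4$ such that the following holds. Let $\mu$ be any distribution on $\{\mathrm{do}(Y=0),\mathrm{do}(Y=1)\}$. Suppose a randomized learner knows $P^*$ and $\mu$, makes at most $q$ adaptive statistical queries of tolerance $\xi$, and for every $G^*$ attains risk at most $\varepsilon_0$ with probability at least $1/2$. Then $q\ge2^{n-o(n)}$.*

Taking $\xi=2^{-\sqrt n}$ gives one family that is hard for all inverse-polynomial tolerances. By (1), the stream depends on $G^*$ only through the parents of $Y$, and the log-likelihood ratios are bounded. Hence maximum likelihood over the $2^{n-1}$ parent sets succeeds with $O(n)$ samples.

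The proof uses linear secret sharing [Karchmer and Wigderson, 1993]. The variable $Y$ is a noisy copy of a secret bit $B$, and most other variables are shares of $B$. If the shares that precede $Y$ determine $B$, then intervening on $Y$ has no effect. Otherwise the intervention biases $B$. A few context variables select the sharing scheme, so each sample gives a noisy answer to the question of whether the parents of $Y$ can reconstruct the secret. For random schemes, distant parent sets give almost uncorrelated answers.

### 2.3 A Lower Bound for Polynomial-Time Learners

An LPN sample is $(\theta,\langle\sigma,\theta\rangle+e)$. Here the secret $\sigma\in\mathbb F_2^\ell$ is drawn uniformly once, $\theta$ is uniform, and $e\sim\mathrm{Bernoulli}(1/4)$. The *LPN assumption* [Blum et al., 1993], in its decisional form, says that no randomized polynomial-time algorithm distinguishes a source of such samples from a source of uniform pairs with constant advantage.

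**Theorem 2.2.** *For $n=3\ell^2+1$ and all large $\ell$, there is an explicit distribution $P^*$ on $\{0,1\}^n$, faithful to the complete graph, with polynomial-time computable marginals and overlap $1/4$ at every variable, such that the following holds. Let the stream repeat $\mathrm{do}(Y=0)$ for one designated variable $Y$. Under the LPN assumption, no polynomial-time learner can, for every $G^*$ and with probability at least $1/2$, output a circuit computing the probability mass function of a predictor of risk at most $\varepsilon_0$.*

Since marginals are easy to compute, the theorem covers learners that output a DAG or a mixture of polynomially many DAGs. The proof uses a scheme in which reconstruction depends on a parity of the causal order.

### 2.4 The Exponent Counts Uncovered Variables

**Theorem 2.3.** *Let $\varepsilon,\delta\in(0,1)$ and $s\ge1$. Suppose that conditionals of $P^*$ can be evaluated at unit cost, and that:*

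*(i) every intervention in the support of $\mu$ has at most $s$ targets, each with overlap $\tau$;*

*(ii) a set $V_{\rm cov}$ is given with $\mu(\mathrm{do}(X_j=a))\ge\mu_{\min}$ for all $j\in V_{\rm cov}$ and $a\in[k]$, where $\mu_{\min}\in(0,1]$.*

*Let $r$ be the largest number of vertices outside $V_{\rm cov}$ in a clique of undirected edges of $C$, and put*

$$\zeta\triangleq\frac{\varepsilon\,\tau^{s+2}}{2ns^2},\qquad\xi\triangleq\frac{\zeta\mu_{\min}}{8k}.$$

*Then $O(2^rkn^4)$ statistical queries of tolerance $\xi$ suffice to find $D\in\mathsf{EXT}(C)$ with $L(D)\le\varepsilon$. With probability $1-\delta$, they can be answered from $T=O(\xi^{-2}(n+\log(k/\delta)))$ samples, in total time $2^r\,T\,\mathrm{poly}(n,k)$.*

We always have $r\le\mathrm{tw}+1$. If the covered variables form a verifying set, meaning that they meet every undirected edge, then $r\le1$ whatever the indegree. The algorithm of Bhattacharyya et al. [2026] remains more general: it allows adversarial interventions of any size and an incorrect CPDAG, and it needs no overlap.

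**Remark 2.4 (Tightness).** Let $r\le d<n$. Take the instance of Theorem 2.1 on $r+1$ variables and add $n-r-1$ independent fair bits, of which $d-r$ join the clique. Split half of $\mu$ evenly between the interventions on $Y$, and the other half among those on the new bits (or on $Y$, if there are none). By (1), interventions on the new bits have laws that do not depend on $G^*$, so they can be simulated. Hence risk $\varepsilon_0/2$ requires $2^{r-o(r)}$ queries of tolerance $2^{-o(r)}$, already for $k=2$, $s=1$, $\tau=1/4$ and $\mu_{\min}=1/(4n)$. For these parameters, the query bound of Theorem 2.3 is optimal up to a factor $2^{o(r)}$ when $r=\omega(\log n)$, and polynomial when $r=O(\log n)$.

**Organization of the paper.** Section 3 presents the algorithm, and Section 4 lists open questions. Appendix A contains two preliminary lemmas. Appendices B, C and D prove Theorems 2.1, 2.2 and 2.3.

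## 3 An Algorithm Exponential Only in the Uncovered Variables

All entropies are taken under $P^*$, with natural logarithms. Let $h_j\triangleq H(X_j\mid X_{\mathsf{Pa}_{G^*}(j)})$.

**Safe Parent Sets.** For $j\notin R$, call $(j,R)$ *safe* if $H(X_j\mid X_R)\ge h_j-\zeta$. A safe pair stays safe when $R$ shrinks, and $(j,R)$ is safe whenever $R\subseteq\mathsf{Pa}_{G^*}(j)$.

**Lemma 3.1.** *If $D\in\mathsf{EXT}(C)$ and $(j,\mathsf{Pa}_D(j))$ is safe for every $j$, then $L(D)\le\varepsilon/2$.*

The learner does not know $h_j$. For a covered variable it can still certify safety, using

$$\Gamma(j,R)\triangleq\sum_{a\in[k]}\ \mathbb E_{x\sim P_{G^*,\mathrm{do}(X_j=a)}}\big[P^*(X_j=a\mid x_R)\big].$$

**Lemma 3.2.** *If $R\subseteq\mathsf{Pa}_{G^*}(j)$, then $\Gamma(j,R)=1$. For every $R\not\ni j$, we have $H(X_j\mid X_R)\ge h_j-\log\Gamma(j,R)$.*

We estimate $\Gamma(j,R)$ to within $\zeta/2$ and say that $(j,R)$ *passes* if the estimate is at most $1+\zeta/2$. Subsets of the true parents always pass, and every pair that passes is safe.

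**Peeling a Block.** By Lemma A.1, each DAG in $\mathsf{EXT}(C)$ splits into *blocks* $(E,J)$, drawn from a known list of at most $n^2$. In a block, $J$ is an undirected clique of $C$ with an ordering, and the parents of $j\in J$ are $E$ together with the earlier vertices of $J$.

We order a block from the back. Covered vertices are removed greedily, and only uncovered vertices are guessed. To *merge* lists means to concatenate them and keep the first occurrence of each entry.

**Algorithm 1:** PEEL$(E,J)$

1. Set $U\leftarrow J\setminus V_{\rm cov}$. Run steps 2–6 for every $A\subseteq U$, in order of decreasing size.
2. Let $\Lambda(A)$ be the merge of the lists $\Lambda(A\cup\{u\})$ for $u\in U\setminus A$. It is empty if $A=U$.
3. Set $W\leftarrow(A\cup(J\cap V_{\rm cov}))\setminus\Lambda(A)$.
4. While $(j,E\cup W\setminus\{j\})$ passes for some covered $j\in W$, move $j$ from $W$ to the end of $\Lambda(A)$.
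5. If $A=\varnothing$, move any remaining vertices of $W$ to the end of $\Lambda(A)$.
6. Set $W(A)\leftarrow W$.

Given an enumeration $u_1,\dots,u_p$ of $U$, put $A_t=U\setminus\{u_1,\dots,u_t\}$. Merge

$$\Lambda(A_0),\ u_1,\ \Lambda(A_1),\ u_2,\ \dots,\ u_p,\ \Lambda(A_p)\tag{2}$$

and read the result backwards. We call this a *candidate ordering* of $J$.

Step 2 makes the lists nested as sets. The vertices that remain after $\Lambda(A_t)$ in (2) are therefore exactly $W(A_t)$, whatever the order of $u_1,\dots,u_t$. This lets us optimize over the $p!$ candidates with $2^p$ states.

**Lemma 3.3.** *If $(E,J)$ is a block of $G^*$, then some candidate ordering gives every vertex of $J$ a safe parent set.*

**Selecting a Graph.** Define $c(j,R)\triangleq\mathbb E_{(\iota,x)}\big[\mathbb I[j\in I]\log P^*(x_j\mid x_R)\big]$. By (1),

$$L(D)=\sum_jc(j,\mathsf{Pa}_D(j))-\sum_jc(j,\mathsf{Pa}_{G^*}(j)).\tag{3}$$

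The algorithm minimizes an estimate of the first sum over all DAGs assembled from candidate orderings. This takes one shortest-path computation per block and one bipartite matching per undirected component.

## 4 Conclusion and Open Questions

Knowing the observational distribution and the equivalence class does not make interventional prediction computationally easy. For statistical queries, the base of the exponential in the algorithm of Bhattacharyya et al. [2026] cannot be reduced. Under the hypotheses of Theorem 2.3, the exponent can be reduced to the number of uncovered variables in a clique.

**Future Work and Open Questions.**

- **Coverage by larger experiments:** Our test uses single-variable interventions. Can a separating system of bounded-size interventions replace them?
- **The exponent for general algorithms:** Theorem 2.2 excludes polynomial time. Does a standard assumption give $2^{r-o(r)}$ outside the statistical query model?

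## References

S. Andersson, D. Madigan, and M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*, 2018.

A. Bhattacharyya, P. George John, S. Sen, and N. Yadati. Weighted sampling for online causal discovery. *NeurIPS*, 2026.

J. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

M. Chevalley, P. Schwab, and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. *ICLR*, 2025.

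D. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 2004.

S. M. Emadi. The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

M. Held and R. Karp. A dynamic programming approach to sequencing problems. *Journal of SIAM*, 1962.

M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

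M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

M. Studený and D. Haws. On polyhedral approximations of polytopes for learning Bayes nets. arXiv:1107.4708, 2011.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.

# Appendix

## A Additional Preliminaries

### A.1 Blocks of a Markov Equivalence Class

We use the following facts from Andersson et al. [1997]. Each undirected component $C'$ of a CPDAG is chordal, and all its vertices have the same set $\mathsf{Pa}_C(C')$ of directed parents. The members of $\mathsf{EXT}(C)$ are obtained by choosing, independently for each component, an acyclic orientation without v-structures (an *AMO*).

The maximal cliques of $C'$ can be listed in polynomial time as $K_1,\dots,K_m$, with $m\le|C'|$, so that for $i>1$ the set $S_i\triangleq K_i\cap(K_1\cup\dots\cup K_{i-1})$ lies in one earlier clique [Blair and Peyton, 1993]. Put $S_1=\varnothing$. The next lemma is a consequence of the imset description of equivalence classes [Studený, 2005, Studený and Haws, 2011]. We give a direct proof.

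**Lemma A.1.** *The AMOs of $C'$ are exactly the orientations obtained as follows. Choose a permutation $\rho$ of $[m]$ with $S_{\rho(i)}\subseteq K_i$ for all $i$, and order each set $J_i=K_i\setminus S_{\rho(i)}$. Give $j\in J_i$ the parents $S_{\rho(i)}$ together with the earlier vertices of $J_i$. For every such $\rho$, the sets $J_i$ partition $C'$.*

*Proof.* For a nonempty set $A$, we have $A\subseteq K_i$ and $A\not\subseteq S_i$ exactly when $K_i$ is the first clique containing $A$. Hence, for all $A$,

$$\sum_i\big(\mathbb I[A\subseteq K_i]-\mathbb I[A\subseteq S_i]\big)=\mathbb I[A\text{ is a nonempty clique}].\tag{4}$$

Given $\rho$ and the orderings, list the resulting pairs $(j,R)$ of a vertex and its parents. By telescoping along each ordering, the left side of (4) counts the pairs with $j\in A\subseteq R\cup\{j\}$. Taking $|A|=1,2,3$ shows that each vertex is listed once, each edge receives one direction, and each triangle has a sink. A shortest directed cycle in an oriented chordal graph is a triangle, so the orientation is acyclic. Parent sets are cliques, so it is an AMO.

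Conversely, in an AMO the number of $j$ with $j\in A\subseteq\mathsf{Pa}(j)\cup\{j\}$ equals the right side of (4). Form a digraph on vertex sets with one arc $\mathsf{Pa}(j)\to\mathsf{Pa}(j)\cup\{j\}$ for each $j$. By Möbius inversion, the indegree minus the outdegree of a set $A$ is $\#\{i:K_i=A\}-\#\{i:S_i=A\}$. The digraph is acyclic, and no $S_i$ is a maximal clique. Its arcs therefore split into $m$ paths that join the $S_i$ bijectively to the $K_i$. These paths give $\rho$ and the orderings. □

A *block* is a pair $(E,J)=(S_l\cup\mathsf{Pa}_C(C'),\,K_i\setminus S_l)$ with $S_l\subseteq K_i$. There are at most $n^2$ blocks.

### A.2 Enforcing Faithfulness

A *noisy copy* of a bit equals that bit with probability $3/4$, using fresh randomness. Let $P_1$ be the law of $n$ noisy copies of one hidden fair bit.

**Lemma A.2.** *For any distribution $P_0$ on $\{0,1\}^n$ and all small enough $\nu>0$, the mixture $P_\nu=(1-\nu)P_0+\nu P_1$ is strictly positive and faithful to the complete graph. If all probabilities of $P_0$ are multiples of $2^{-3n}$ and $n$ is large, then $\nu=2^{-n^2}$ is small enough.*

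*Proof.* Any conditional independence implies one of the form $X_i\perp X_j\mid X_R$. This forces the $2\times2$ matrix with entries $P_\nu(X_i=a,X_j=b,X_R=0)$ to be singular. Its determinant is a polynomial in $\nu$ of degree at most two. It is positive at $\nu=1$, because two noisy copies of a nonconstant bit are positively correlated. So only finitely many $\nu$ fail. In the second case, the coefficients are bounded multiples of $2^{-6n}$, so every nonzero root has magnitude $\Omega(2^{-6n})$. □

## B Proof of Theorem 2.1

Decreasing the tolerance only helps the learner, so assume $\xi\le1/100$. Let $t=\lceil\log_2(4/\xi^2)\rceil$. Let $w$ be the least integer such that $2^w\ge64n/\xi^4$ and $n-w$ is even, and write $n=w+2m+2$. Then $t,w=o(n)$.

Let $\mathcal S$ be the family of $m$-element subsets of $[2m]$. Call $S,S'\in\mathcal S$ *near* if $|S\setminus S'|\le t$, and *far* otherwise. We have $|\mathcal S|=2^{n-o(n)}$, and each set is near

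$$N=\sum_{i\le t}\binom mi^2=2^{o(n)}$$

sets, including itself.

### B.1 Almost Uncorrelated Sharing Schemes

Let $u=(1,0,\dots,0)\in\mathbb F_2^m$. For vectors $v=(v_1,\dots,v_{2m})$ in $\mathbb F_2^m$, put

$$g_S(v)\triangleq\mathbb I\big[u\notin\mathrm{span}\{v_i:i\in S\}\big].$$

**Lemma B.1.** *There are $p\in[1/4,3/4]$ and tuples $v(\theta)$, for $\theta\in\{0,1\}^w$, such that the functions $f_S(\theta)=g_S(v(\theta))-p$ satisfy*

$$\|f_S\|^2\ge\tfrac3{16}-\tfrac{\xi^2}4\ \text{ for all }S,\qquad\langle f_S,f_{S'}\rangle\le\tfrac{\xi^2}2\ \text{ for all far }S,S'.$$

*Inner products are taken under the uniform distribution of $\theta$.*

*Proof.* First let $v$ be uniform, and set $p=\mathbb E\,g_S$. The $m$ vectors indexed by $S$ form a basis with probability $\prod_{i=1}^m(1-2^{-i})\in[1/4,1/2]$. Given that they do not, symmetry among nonzero vectors shows that their span contains $u$ with probability at most $1/2$. Thus $p\in[1/4,3/4]$, and $\mathrm{Var}(g_S)\ge3/16$.

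Suppose $|S\setminus S'|=i$, and condition on the $m-i$ shared vectors. Then $g_S$ and $g_{S'}$ are independent and have the same conditional mean $\bar g$. Hence their covariance is $\mathrm{Var}(\bar g)$. The shared vectors and $u$ are linearly independent except with probability at most $\sum_{l=1}^{m-i}2^{l-m}\le2^{1-i}$. Any two such independent configurations differ by an invertible linear map fixing $u$, so $\bar g$ is constant on them. The covariance is therefore at most $2^{1-i}$, which is at most $\xi^2/4$ for far sets.

Now draw the $2^w$ tuples $v(\theta)$ independently. By Hoeffding's inequality, a given $\langle f_S,f_{S'}\rangle$ differs from its expectation by more than $\xi^2/4$ with probability at most $2\exp(-2^w\xi^4/32)\le2e^{-2n}$. There are at most $4^{n-2}$ pairs, so some choice works for all of them. □

### B.2 The Causal Models

Draw $\Theta\in\{0,1\}^w$ and $Z\in\mathbb F_2^m$ uniformly and independently. Set

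$$X_i=\langle v_i(\Theta),Z\rangle\quad(i\in[2m]),\qquad B=\langle u,Z\rangle,$$

and let $Y$ be a noisy copy of $B$. Let $P_0$ be the law of the $n$ bits $(\Theta,X,B,Y)$. We take $P^*=P_\nu$ from Lemma A.2, with $\nu$ chosen below. In both mixture components $Y$ is a noisy copy, so it has overlap $1/4$. The vector $Z$ only serves to define $P^*$, and the causal models have no latent variables.

For $S\in\mathcal S$, let $G_S$ be the complete DAG with the order

$$\Theta,\quad X_S,\quad Y,\quad X_{[2m]\setminus S},\quad B.$$

By (1), the law of $(\Theta,X,B)$ under $G_S$ and $\mathrm{do}(Y=a)$ is $P^*(\theta,x,b,a)/P^*(a\mid\theta,x_S)$. The denominator is at least $1/4$. So as $\nu\to0$, this tends to zero outside the support of $P_0$, and on the support it tends to

$$P_0(\theta,x,b)\,\frac{P_0(a\mid b)}{P_0(a\mid\theta,x_S)}.$$

If $g_S(v(\theta))=0$, then $x_S$ determines $b$, and the ratio is $1$. Otherwise, given $\theta$, the bit $B$ is fair and independent of $X_S$, and the ratio is $2P_0(a\mid b)$. The law of one stream element therefore tends to

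$$Q_S(a,\theta,x,b)=\mu(a)\,P_0(\theta,x,b)\Big(1+\tfrac12\,g_S(v(\theta))\,(-1)^{a+b}\Big).\tag{5}$$

Fix $\nu$ so small that Lemma A.2 applies and, for all $S$ and $\mu$, the true law is within total variation distance $\xi/4$ of $Q_S$. Let $\bar Q$ be the distribution obtained from (5) by replacing $g_S$ with $p$.

### B.3 Counting Queries

We follow the correlation argument of Blum et al. [1994] and Feldman et al. [2017].

**One query excludes few sets.** For a query $\phi$, let $\psi(\theta)=\mathbb E[(-1)^{a+B}\phi\mid\Theta=\theta]$, where $a\sim\mu$ is independent of $(\Theta,X,B)\sim P_0$. Then $|\psi|\le1$ and

$$\mathbb E_{Q_S}\phi-\mathbb E_{\bar Q}\phi=\tfrac12\langle f_S,\psi\rangle.$$

Suppose $M$ sets have $\langle f_S,\psi\rangle>\xi$. Summing over them and applying Cauchy–Schwarz and Lemma B.1 gives

$$M^2\xi^2\le\Big\|\sum f_S\Big\|^2\le M\big(N+M\xi^2/2\big).$$

So $M\le2N/\xi^2$. The same bound holds for $-\psi$. For all but $4N/\xi^2$ sets $S$, the answer $\mathbb E_{\bar Q}\phi$ is thus within $\xi/2+\xi/2$ of the truth under $G_S$.

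**One predictor fits few sets.** For far $S,S'$, equation (5) and Lemma B.1 give

$$d_{\rm TV}(Q_S,Q_{S'})=\tfrac14\|f_S-f_{S'}\|^2\ge\tfrac14\big(\tfrac38-\tfrac32\xi^2\big)>0.09.$$

If a predictor had risk at most $\varepsilon_0$ under both graphs, Pinsker's inequality would bound this distance by $2(\sqrt{\varepsilon_0/2}+\xi/4)<0.05$. A predictor therefore succeeds for at most $N$ sets.

**Combining the bounds.** Let the oracle answer $\mathbb E_{\bar Q}\phi$ whenever this is valid, and answer exactly otherwise. Fix the learner's coins, and consider the run in which every answer is $\mathbb E_{\bar Q}\phi$. For all but $4qN/\xi^2$ sets this is the actual run, and its output succeeds for at most $N$ sets. Averaging over the coins gives

$$4qN/\xi^2+N\ge|\mathcal S|/2.$$

Hence $q\ge2^{n-o(n)}$. □

## C Proof of Theorem 2.2

**The distribution.** Draw auxiliary fair bits $\Theta_i,Z_i$ for $i\in[\ell]$. Over $\mathbb F_2$, set

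$$B=\sum_iZ_i,\qquad A_{i,c}=Z_i+c\,\Theta_iB\quad(c\in\{0,1\}).$$

The observed variables are $\ell$ noisy copies of each of the $3\ell$ bits $\Theta_i,A_{i,0},A_{i,1}$, and one noisy copy $Y$ of $B$. Let $P_0$ be their law. Its probabilities are multiples of $4^{-\ell-n}$, and hence of $2^{-3n}$. We take $P^*=P_\nu$ with $\nu=2^{-n^2}$, which is faithful by Lemma A.2.

The distribution $P^*$ is a mixture of product distributions with biases in $\{1/4,3/4\}$, so every variable has overlap $1/4$. For a fixed value of $B$, the likelihood of a partial observation factors over $i$. A dynamic program over the partial sums of the $Z_i$ therefore computes $P_0(x_R,B=b)$ in polynomial time. The marginals of $P^*$ follow.

**The interventional laws.** For $\sigma\in\mathbb F_2^\ell$, let $F=(\Theta,A_{1,\sigma_1},\dots,A_{\ell,\sigma_\ell})$. Let $R$ be the set of noisy copies of these $2\ell$ bits, and let $G_\sigma$ be a complete DAG in which the parents of $Y$ are exactly $R$. Below, $\Pr$ refers to the experiment that defines $P_0$.

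If $\langle\sigma,\Theta\rangle=0$, then $\sum_iA_{i,\sigma_i}=B$. If $\langle\sigma,\Theta\rangle=1$, the substitution $Z_i\mapsto Z_i+\sigma_i\Theta_i$ flips $B$ and preserves $F$, so $B$ is fair given $F$. Therefore

$$\frac{\Pr[Y=0\mid B]}{\Pr[Y=0\mid F]}=1+\tfrac12\,\mathbb I[\langle\sigma,\Theta\rangle=1]\,(-1)^B.\tag{6}$$

Define $Q_\sigma$ by reweighting the auxiliary bits by (6), generating the noisy copies, and setting $Y=0$. Define $\bar Q$ in the same way with the weight $1+\frac14(-1)^B$. The distribution $\bar Q$ can be sampled and evaluated in polynomial time.

**Lemma C.1.** *The law of $\mathrm{do}(Y=0)$ under $G_\sigma$ is within total variation distance $2^{-\Omega(\ell)}$ of $Q_\sigma$. Moreover, $d_{\rm TV}(Q_\sigma,\bar Q)\ge1/8-2^{-\Omega(\ell)}$.*

*Proof.* Since $P_0(x)\ge4^{-n}$, replacing $P^*$ by $P_0$ changes (1) by a factor $1\pm O(4^n\nu)$. For $P_0$, formula (1) is the same reweighting as in $Q_\sigma$, except that the denominator $\beta\triangleq\Pr[Y=0\mid F]$ becomes $\Pr[Y=0\mid X_R]=\mathbb E[\beta\mid X_R]$.

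By Hoeffding's inequality, majority votes recover all $3\ell$ copied bits except with probability $\eta\le3\ell e^{-\ell/8}$. So $\beta$ agrees with a function of $X_R$ except with probability $\eta$, which gives $\mathbb E\big|\beta-\mathbb E[\beta\mid X_R]\big|\le2\eta$. Both denominators are at least $1/4$. The two weights therefore differ by $O(\eta)$ in expectation, which proves the first claim.

The weights defining $Q_\sigma$ and $\bar Q$ depend only on $(\Theta,B)$, and they always differ by exactly $1/4$. The two laws of $(\Theta,B)$ are thus at distance $1/8$. We have $B=A_{i,0}+A_{i,1}$ whenever $\Theta_i=1$, and both weights are at most $3/2$. Under either law, the observed variables therefore recover $(\Theta,B)$ except with probability $O(\eta+2^{-\ell})$. This proves the second claim. □

**The reduction.** Given a pair $(\theta,z)$, set $\Theta=\theta$, and set $B=0$ with probability $3/8+z/2$. Draw $Z$ uniformly subject to $\sum_iZ_i=B$, generate the noisy copies, and set $Y=0$.

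For an LPN sample, the probability of $B=0$ is $1/2$ when $\langle\sigma,\theta\rangle=0$, and $3/4$ otherwise. The output then has law $Q_\sigma$. For a uniform pair the probability is $5/8$, and the output has law $\bar Q$. Write $Q$ for the output law in either case.

Suppose a learner as in the theorem exists. Run it on transformed samples, stopping at its time bound, and let $\widehat Q$ be the circuit it returns. Reject if it returns none. Put $\mathcal E=\{x:\widehat Q(x)>\bar Q(x)\}$. Using fresh samples, estimate $Q(\mathcal E)-\bar Q(\mathcal E)$ to within $0.02$ with probability $0.99$. Accept if the estimate exceeds $0.035$.

For uniform pairs the difference is zero, so we accept with probability at most $0.01$. For LPN samples, Lemma C.1 shows that the learner's entire input is within distance $o(1)$ of a true stream from $G_\sigma$. The learner thus succeeds with probability at least $1/2-o(1)$. In that event, Pinsker's inequality gives

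$$\begin{aligned}Q_\sigma(\mathcal E)-\bar Q(\mathcal E)&\ge d_{\rm TV}(\widehat Q,\bar Q)-d_{\rm TV}(Q_\sigma,\widehat Q)\\&\ge d_{\rm TV}(Q_\sigma,\bar Q)-2d_{\rm TV}(Q_\sigma,\widehat Q)\\&\ge\tfrac18-2\sqrt{\varepsilon_0/2}-o(1)>0.07.\end{aligned}$$

We accept with probability at least $0.48$ for large $\ell$, which contradicts the LPN assumption. □

## D Analysis of the Algorithm

**Proof of Lemma 3.1.** Let $A_j$ and $B_j$ be the predecessors of $j$ in fixed topological orders of $G^*$ and $D$. Since $P^*$ is Markov to both graphs, conditioning on these sets is the same as conditioning on the respective parents.

Fix $j$, and let $W=B_j\cup\{j\}$. The chain rule in the order of $D$, safety, and the identity $H(X)=\sum_ih_i$ give

$$H(X_W)=H(X)-\sum_{i\notin W}H(X_i\mid X_{B_i})\le\sum_{i\in W}h_i+(n-1)\zeta.$$

The chain rule in the order of $G^*$ gives $H(X_W)=\sum_{i\in W}H(X_i\mid X_{A_i\cap W})$, and the term for $i$ is at least $h_i$. Hence

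$$H(X_j\mid X_{A_j\cap B_j})\le h_j+(n-1)\zeta.$$

This entropy therefore exceeds each of $H(X_j\mid X_{A_j})$ and $H(X_j\mid X_{B_j})$ by at most $n\zeta$. Each excess is the expected KL divergence between the corresponding conditional laws of $X_j$. Put $\delta_j(x)=|P^*(x_j\mid x_{A_j})-P^*(x_j\mid x_{B_j})|$. Pinsker's inequality and the triangle inequality give $\mathbb E_{P^*}\delta_j^2\le2n\zeta$.

Now fix $\iota$ in the support of $\mu$, with target set $I$. Let $Q=P_{G^*,\iota}$, $Q'=P_{D,\iota}$ and

$$z(x)=\sum_{j\in I}\log\frac{P^*(x_j\mid x_{B_j})}{P^*(x_j\mid x_{A_j})}.$$

Overlap gives $|z|\le\sum_{j\in I}\delta_j/\tau$, so $\mathbb E_{P^*}z^2\le2ns^2\zeta/\tau^2$. By (1), we have $Q'=Qe^{-z}$ and $Q,Q'\le\tau^{-s}P^*$. Taylor's theorem now yields

$$d_{\rm KL}(Q\|Q')=\sum_xQ\,(z+e^{-z}-1)\le\tfrac12\sum_x\max(Q,Q')\,z^2\le\frac{ns^2\zeta}{\tau^{s+2}}=\frac\varepsilon2.\qquad\square$$

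**Proof of Lemma 3.2.** If $R\subseteq\mathsf{Pa}_{G^*}(j)$, then $X_R$ keeps its observational law under every intervention on $j$. Thus $\Gamma(j,R)=\sum_aP^*(X_j=a)=1$. For general $R$, formula (1) and Jensen's inequality give

$$\log\Gamma(j,R)=\log\mathbb E_{P^*}\frac{P^*(X_j\mid X_R)}{P^*(X_j\mid X_{\mathsf{Pa}_{G^*}(j)})}\ge h_j-H(X_j\mid X_R).\qquad\square$$

**Proof of Lemma 3.3.** If $j$ is the last vertex of $W$ in the true order, then $E\cup W\setminus\{j\}\subseteq\mathsf{Pa}_{G^*}(j)$. If $j$ is also covered, this pair passes. So when step 4 ends, either $W$ is empty or its last vertex is uncovered. In particular, step 5 moves nothing.

For $j\in\Lambda(A)$, let $R(A,j)$ consist of $E$, $A$, and the covered vertices of $J$ other than $j$ and those before $j$ in $\Lambda(A)$. We claim that $(j,R(A,j))$ is safe, by induction on $|U\setminus A|$.

If $j$ was added in step 4, this very pair passed. Otherwise, the first occurrence of $j$ came from some list $\Lambda(A\cup\{u\})$. Every entry before $j$ in that list is also before $j$ in $\Lambda(A)$. Hence $R(A,j)\subseteq R(A\cup\{u\},j)$, and the claim follows because shrinking preserves safety.

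Now enumerate $U$ in the reverse of the true order, and consider the candidate (2). A covered vertex $j$ whose first occurrence is in $\Lambda(A_t)$ receives a subset of $R(A_t,j)$ as its parents, which is safe. The vertex $u_t$ receives $E\cup W(A_{t-1})\setminus\{u_t\}$. The last vertex of $W(A_{t-1})$ in the true order is uncovered, so it is $u_t$. Its assigned parents are therefore true parents, and this pair is safe too. □

**Proof of Theorem 2.3.**

*Estimates.* Each term of $\Gamma(j,R)$ is the ratio of $\mathbb E[\mathbb I[\iota=\mathrm{do}(X_j=a)]\,P^*(X_j=a\mid x_R)]$ to $\mu(\mathrm{do}(X_j=a))$. The ratio lies in $[0,1]$, and its denominator is at least $\mu_{\min}\ge2\xi$. Two queries thus estimate it to within $4\xi/\mu_{\min}$. Summing over $a$ gives error at most $\zeta/2$, as required.

If $j$ is ever targeted, the integrand of $c(j,R)$ lies in $[-\log(1/\tau),0]$. Otherwise it vanishes. One rescaled query therefore gives an estimate $\hat c(j,R)$ with error at most $\xi/\tau\le\varepsilon/(4n)$. Repeated queries reuse their first answer.

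*Optimization.* Run Algorithm 1 on every block. In (2), the parent sets assigned to $u_t$ and to the new entries of $\Lambda(A_t)$ depend only on $(A_{t-1},A_t)$. A candidate of least total $\hat c$ is therefore a shortest path from $U$ to $\varnothing$ in the acyclic graph of subsets of $U$.

In each component, give the pair $(S_l,K_i)$ the cost of the best candidate for its block, and compute a minimum-cost perfect matching. By Lemma A.1, this produces a DAG $\widehat D\in\mathsf{EXT}(C)$. It minimizes $\sum_j\hat c(j,\mathsf{Pa}_D(j))$ among all DAGs $D$ assembled from candidate orderings.

*Correctness.* Apply Lemma 3.3 to the blocks of $G^*$. By Lemma A.1, the resulting candidates form a DAG $D^\circ\in\mathsf{EXT}(C)$, and all its parent sets are safe. Lemma 3.1 and (3) give

$$L(\widehat D)\le L(D^\circ)+2n\cdot\frac{\varepsilon}{4n}\le\varepsilon.$$

*Cost.* There are at most $n^2$ blocks and $2^r$ subsets per block. Each subset needs $O(n^2)$ tests of $2k$ queries each, and $O(n^2)$ cost queries. The total is $O(2^rkn^4)$.

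Every query belongs to a fixed family of at most $3kn2^n$ bounded functions. By Hoeffding's inequality and a union bound, $T=O(\xi^{-2}(n+\log(k/\delta)))$ samples estimate all of them to within $\xi$ with probability $1-\delta$. The adaptive choice of queries is therefore harmless. Each empirical average takes $T\,\mathrm{poly}(n,k)$ time, and the remaining work is $2^r\,\mathrm{poly}(n,k)$. □
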